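# Which mean of the match lengths? The bias of Lempel-Ziv entropy estimators under regular long memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two Lempel-Ziv entropy estimators studied by Gao, Kontoyiannis and Bienenstock divide $\log n$ by the arithmetic mean and by the harmonic mean of the same $k$ match lengths, found in windows of length $n$. We ask where the entropy rate lies relative to the two estimates, and which mean should be used. We consider stationary ergodic processes on a finite alphabet that satisfy a weak form of Doeblin's condition. We assume that their information content has regularly varying fluctuations with Hurst index $\eta\in(1/2,1)$, and that their block entropies converge fast in comparison with these fluctuations. Letting $k\to\infty$ first, we find the leading bias of every power mean of order $q\in[-1,1]$. We prove that: 1) The two estimators eventually bracket the entropy, and each has bias of order $(\log n)^{2\eta-2}$, up to a slowly varying factor; 2) This leading bias vanishes for exactly one mean, that of order $1-2\eta$, which can be identified from the estimates themselves; and 3) Under a Lindeberg condition, the entropy divides the bracket in the ratio $\eta:1-\eta$. We verify the hypotheses for two spike-train models. For one of them, with a long-memory Gaussian firing rate, all three conclusions hold in probability whenever $k/(\log n)^2\to\infty$.

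## 1 Introduction

Spike trains often show correlations that decay as a power of the lag [12]. This is one reason for estimating their entropy from match lengths, which do not require a bound on the memory. The method rests on the theorem of Wyner and Ziv [17] and Ornstein and Weiss [14] that the longest match in a window of length $n$ has length about $(\log n)/H$, where $H$ is the entropy rate. The estimator $\hat H$ of [11] takes the arithmetic mean of many match lengths. Gao, Kontoyiannis and Bienenstock [5][6] introduced $\tilde H$, which takes the harmonic mean, and they noted that $\hat H\le\tilde H$.

Their simulations show more than this inequality. In all ten runs in Tables 2 and 3 of [5], the true entropy lies between the two estimates. In the memoryless runs the estimates average 6.27 and 7.96 bits per 50ms, and the true value, 7.07, is close to the midpoint. Does such a bracket survive long memory, for which the estimators were intended? If so, what determines the position of the entropy inside it?

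Existing results do not answer this. The bias estimate $O(1/\log n)$ used in [5][6] comes from the theory of sources with short memory; see [9][16]. The second-order limit theorems for match lengths in [10] assume mixing conditions, and the general bounds in [3][10] do not determine the bias. It is known that the information content of a source can inherit its long-range dependence [13]. We know of no earlier determination of the bias of either estimator in that situation.

Here we show that, under the assumptions summarized in the abstract, the answer is governed by the Hurst index of the information content. We also bound the bias, for $k=\infty$, for every stationary ergodic process that satisfies Doeblin's condition.

The main step is a second-order renewal theorem for dependent increments. For independent heavy-tailed increments such theorems are classical [4][15]. For functions of long-memory Gaussian sequences, passage times are approximated by fractional Brownian motion in [1]. The error there is at least of order $t^{\eta^2}$, which exceeds the term of order $t^{2\eta-1}$ that we need. We use instead the relation between the variance and the expectation function of a stationary point process (see [2]), together with Zygmund's dyadic argument for second differences [18].

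## 2 The Methods

### 2.1 The Lempel-Ziv Estimators

Let $(X_i)_{i\in\mathbb Z}$ be stationary and ergodic, with values in a finite set $A$ and entropy rate $H$. Logarithms are natural. As in [5], $L_i^n$ is one plus the length of the longest string starting at $i$ that also starts at one of the positions $i-n,\dots,i-1$. For $-1\le q\le1$ put

$$H^{(q)}_{n,k}=\log n\Big/\Big[\frac1k\sum_{i=1}^k(L_i^n)^q\Big]^{1/q},$$

with the geometric mean when $q=0$. This is nonincreasing in $q$. The estimators of [5] are $\hat H_{n,k}=H^{(1)}_{n,k}$ and $\tilde H_{n,k}=H^{(-1)}_{n,k}$. We write $H^{(q)}_{n,\infty}$ for the almost sure limit as $k\to\infty$, in which the average becomes an expectation. By the bias we mean $H^{(q)}_{n,\infty}-H$.

We assume throughout the *finite energy condition*:

**(FE)** There are $r\ge1$ and $c>0$ such that $P(X_1^r=w\mid X_{-\infty}^0)\le e^{-c}$ almost surely, for every $w\in A^r$.

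Doeblin's condition, as stated in [5], implies (FE) when $|A|\ge2$. Also (FE) gives $H\ge c/r>0$. Define

$$S_t=-\log P(X_1^t\mid X_{-\infty}^0),\qquad Y_t=S_t-Ht,\qquad D_t=H(X_1^t)-tH,$$

$$V(t)=EY_t^2,\qquad v(t)=\frac{V(t)}{(Ht)^2}.$$

The information content $S_t$ has stationary nonnegative increments with mean $H$. The excess entropy $D_t$ is nonnegative, nondecreasing and subadditive. For real $d\ge1$ let

$$\bar V(d)=\max_{t\le d}V(t),\qquad \Omega(d)=\sum_{j\ge0:\,2^j\le d}\big(1+2^{-j}\bar V(2^j)\big).$$

By the mean ergodic theorem $v(t)\to0$, so $\Omega(d)=o(d)$. Also $D_t=o(t)$.

We say that the process has *regular long memory*, with index $\eta\in(1/2,1]$ and profile $\nu$, if $V$ is regularly varying with index $2\eta$ and the probability measures

$$\nu_t(B)=E\big[Y_t^2;\ S_t/(Ht)\in B\big]\big/V(t)$$

converge weakly to $\nu$. The profile records which deviations of the information rate carry its variance. The case $\nu=\delta_1$ is the Lindeberg condition: $E[Y_t^2;|Y_t|>\epsilon t]=o(V(t))$ for every $\epsilon>0$. Heavy-tailed interspike intervals produce other profiles (Section 3.2).

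### 2.2 Bias

To choose $q$ from the data, let $\Delta_{n,k}=\tilde H_{n,k}-\hat H_{n,k}$ and set

$$q_{n,k}=\log_2\frac{\Delta_{\lfloor\sqrt n\rfloor,k}}{\Delta_{n,k}}-1,\qquad H^*_{n,k}=H^{(q_{n,k})}_{n,k}.$$

Here $q_{n,k}$ is truncated to $[-1,1]$, and it is set to $0$ if either gap vanishes. Note that $H^*_{n,k}$ always lies between $\hat H_{n,k}$ and $\tilde H_{n,k}$.

**Theorem 1** *Let the process be stationary and ergodic and satisfy (FE). Let $q\in[-1,1]$ and $m=\lfloor(\log n)/H\rfloor$. Below, $C$ depends only on the process and $n$ is large.*

*(i) We have $|H^{(q)}_{n,\infty}-H|\le C\,(D_m+\Omega(m))/m$.*

*(ii) If the process has regular long memory, then*

$$H^{(q)}_{n,\infty}-H=-\big(\kappa(q)+o(1)\big)Hv(m)+e_n,\qquad 0\le e_n\le CD_m/m,$$

*where*

$$\kappa(q)=(q+2\eta-1)\int\!\!\int_0^1(1-z)\big(1+z(u-1)\big)^{-q-2\eta}\,dz\,\nu(du). \tag{1}$$

*(iii) If, in addition, $\eta<1$ and $D_t=o(V(t)/t)$, then*

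$$\hat H_{n,\infty}<H<\tilde H_{n,\infty},$$

*and both biases have exact order $v(m)$. The bias is $o(v(m))$ if and only if $q=1-2\eta$. Moreover $q_{n,\infty}\to1-2\eta$ and $H^*_{n,\infty}-H=o(v(m))$. If also $\nu=\delta_1$, then*

$$\frac{H-\hat H_{n,\infty}}{\tilde H_{n,\infty}-\hat H_{n,\infty}}\to\eta .$$

We make three remarks before the proof.

1. Part (i) needs no mixing assumption. It gives $O(\log\log n/\log n)$ whenever $V(t)=O(t)$ and $D_t=O(\log t)$. Under the hypotheses of (iii) its order is attained by both $\hat H$ and $\tilde H$, and is much larger than $1/\log n$.

2. The double integral in (1) is positive. So the profile affects the size of the main term, but not its sign or the critical order $1-2\eta$. Since $e_n\ge0$, the inequality $\tilde H_{n,\infty}>H$ holds eventually under (ii) with $\eta<1$, whatever the size of $D_t$.

3. The critical order has a heuristic explanation. A match ends roughly at the time $\tau$ at which $S_t$ passes $\log n$. Expanding $P(\tau>t)$ to second order suggests $Ef(\tau)-f(m)\approx(f'V)'(m)/(2H^2)$. This vanishes when $f'$ is proportional to $1/V$, that is, when $f(t)=t^{1-2\eta}$.

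### 2.3 Proof of Theorem 1

Constants $C$ may change from line to line. Let $J_t=-\log P(X_1^t)$, and define the passage times

$$\tau_y=\min\{t\ge1:S_t>y\},\qquad \sigma_y=\min\{t\ge1:J_t>y\}.$$

Write $\tau=\tau_{Hm}$, $\sigma=\sigma_{Hm}$ and $L=L_1^n$. By (FE), both $S$ and $J$ increase by at least $c$ in any $r$ steps. Hence

$$\tau_y\le r(y/c+1),\qquad 0\le\tau_{y+d}-\tau_y\le r(d/c+1), \tag{2}$$

and the same holds for $\sigma_y$.

Put $s_0=H/(2\log|A|)$ and $s_1=1+rH/c$. Then $\tau,\sigma\le s_1m$ for large $m$. Since $Ee^{S_t}\le|A|^t$, we also have $P(\tau\le s_0m)\le e^{-Hm/2}$. The same two bounds on $S_t$ show that, when $V$ is regularly varying, the $\nu_t$ are tight and any limit is supported in $[c/(rH),(\log|A|)/H]$. For $u$ in this interval, $1/u\in(s_0,s_1)$.

Since $\sqrt V$ is subadditive,

$$V(t)\le(1+2t/d)^2\,\bar V(d),\qquad \Omega(2d)\le C\Omega(d)\qquad(d\ge1). \tag{3}$$

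Under regular long memory, $\bar V(t)\sim V(t)$ and $\Omega(t)\le CV(t)/t$, because $2\eta>1$.

Let $f_a(s)=(s^a-1)/a$, with $f_0=\log$, and let

$$\psi_q(u)=f_{q+2\eta-2}(1/u)+u-1 .$$

Then $\psi_q(1)=\psi_q'(1)=0$ and $\psi_q''(u)=(q+2\eta-1)u^{-q-2\eta}$. By Taylor's formula,

$$\kappa(q)=\int\frac{\psi_q(u)}{(u-1)^2}\,\nu(du). \tag{4}$$

Here and below, quotients by $(u-1)^2$ are extended to $u=1$ by continuity.

The first lemma replaces match lengths by passage times. Its two probability estimates follow the recurrence-time argument of [10].

**Lemma 1** *We have $P(L\le s_0m)\le e^{-Hm/2}$, and*

$$E(L-\tau)_+\le C\log m,\qquad E(\tau-L)_++E|L-\sigma|\le C(D_m+\log m).$$

*Proof.* Let $R_t=\min\{j\ge1:X_{1-j}^{t-j}=X_1^t\}$, so that $L\le t$ if and only if $R_t>n$. Kac's lemma states that $E[R_t\mid X_1^t]=e^{J_t}$. Thus $P(L\le t)\le|A|^t/n$, which gives the first claim.

Put $x=\log n$ and $z=\log m$. Kac's lemma also gives $P(L\le t,\ J_t\le x-z)\le e^{-z}$. Summing over $t\le Cm$ yields $E(\sigma_{x-z}-L)_+\le C$. By (2),

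$$E(\sigma-L)_+\le C\log m. \tag{5}$$

Given $X_{-\infty}^0$, each shift $j\le n$ determines one word $X_1^t$ with $X_{1-j}^{t-j}=X_1^t$. So at most $n$ words make $L>t$, and

$$P(L>t,\ S_t>x+z)\le\min\{e^{-z},\ ne^{-c\lfloor t/r\rfloor}\}.$$

Summing over $t$ yields $E(L-\tau_{x+z})_+\le C$. By (2) again, $E(L-\tau)_+\le C\log m$.

Finally let $M_t=J_t-S_t$. In the filtration generated by $X_{-\infty}^t$, the conditional mean of each increment of $M$ is a relative entropy. So $M$ is a submartingale, with $EM_t=D_t$. Also $e^{-M_t}$ is a supermartingale that starts at $1$. Optional stopping at the bounded time $\sigma$ gives

$$E(M_\sigma)_+\le EM_\sigma+Ee^{-M_\sigma}\le D_{\lceil s_1m\rceil}+1\le C(D_m+1).$$

Since $S_\sigma>Hm-M_\sigma$, (FE) gives $\tau\le\sigma+r((M_\sigma)_+/c+1)$. Hence $E(\tau-\sigma)_+\le C(D_m+1)$. Together with (5) and the bound on $E(L-\tau)_+$, this proves the remaining claims. □

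The second lemma is the renewal theorem. Let $b(y)=E\tau_y-y/H$.

**Lemma 2** *For $y\ge0$ and $d>0$,*

$$|b(y+d)-b(y)|\le C\,\Omega(\max\{d,1\}). \tag{6}$$

*Under regular long memory, $b(Hm)\sim\kappa(1)\,m\,v(m)$.*

*Proof. Step 1: second differences.* Extend $S_t$ to $t\in\mathbb Z$ with stationary increments and $S_0=0$. Let $\Lambda_d(u)=(d-|u|)_+$. Since $\tau_y=\#\{t\ge0:S_t\le y\}$, and $S_{-t}$ has the law of $-S_t$,

$$W(y):=\sum_{t\in\mathbb Z}E\Lambda_y(S_t)-\frac{y^2}H=\int_0^y(2b(z)-1)\,dz .$$

Let $N_d(u)=\#\{t:u<S_t\le u+d\}$, which is bounded by (FE). For fixed $y$ and $d$, expanding the product gives

$$\int_0^{S_K}N_d(u)N_d(u+y)\,du=\sum_{s=1}^K\sum_{t\in\mathbb Z}\Lambda_d(S_t-S_s-y)+O(1).$$

Also $\int_0^{S_K}N_d(u+y)\,du=Kd+O(1)$, and $S_K/K\to H$. By the ergodic theorem, almost surely,

$$\frac1K\int_0^{S_K}\Big(N_d(u)-\frac dH\Big)\Big(N_d(u+y)-\frac dH\Big)du\ \to\ B_d(y):=\sum_tE\Lambda_d(S_t-y)-\frac{d^2}H .$$

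Thus $W(d)=B_d(0)\ge0$, and the Cauchy-Schwarz inequality gives $|B_d(y)|\le W(d)$. Since $N_{d+d'}(u)=N_d(u)+N_{d'}(u+d)$, Minkowski's inequality shows that $\sqrt W$ is subadditive.

For $y\ge d$ we have

$$\Lambda_{y+d}(u)-2\Lambda_y(u)+\Lambda_{y-d}(u)=\Lambda_d(u-y)+\Lambda_d(-u-y).$$

Therefore $W(y+d)-2W(y)+W(y-d)=2B_d(y)$. In terms of the averages $\bar b(y,d)=d^{-1}\int_y^{y+d}b$, this gives

$$|\bar b(y+d,d)-\bar b(y,d)|\le W(d)/d\qquad(y\ge0,\ d>0). \tag{7}$$

*Step 2: the Laplace transform.* For $x\ge1$ let $\mathcal L(x)=x^{-1}\int_0^\infty e^{-y/x}b(y)\,dy$. Then $\mathcal L(x)=\sum_{t\ge0}Ee^{-S_t/x}-x/H$. As $EY_t=0$,

$$\mathcal L(x)=\sum_{t\ge1}E\Big[e^{-S_t/x}-e^{-Ht/x}+\frac{Y_t}{x}e^{-Ht/x}\Big]+O(1). \tag{8}$$

By Taylor's formula, the $t$-th term lies between $0$ and $\frac12x^{-2}V(t)e^{-c\lfloor t/r\rfloor/x}$. So (3) gives $|\mathcal L(x)|\le C(1+\bar V(x)/x)$.

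Subadditivity gives $W(d)\le2W(y)+2W(d-y)$ for $0\le y\le d$. Averaging over $y$, we get, for $d\ge1$,

$$W(d)\le\frac{4e}d\int_0^\infty e^{-y/d}W(y)\,dy=4ed\,(2\mathcal L(d)-1)\le C(d+\bar V(d)). \tag{9}$$

*Step 3: proof of (6).* For $d<1$ use (2). For $d\ge1$ put $d_j=2^{-j}d$, and choose $\ell$ with $d_\ell\in[1,2)$. By (2), $|b(y)-\bar b(y,d_\ell)|\le C$. By (7),

$$|\bar b(y,2d_j)-\bar b(y,d_j)|\le W(d_j)/(2d_j).$$

Summing over $1\le j\le\ell$ and using (9) gives $|b(y)-\bar b(y,d)|\le C\Omega(d)$. Apply this at $y$ and at $y+d$, and use (7) once more. This proves (6).

*Step 4: the limit.* Fix $\theta>0$ and take $x=Hm/\theta$ in (8). The $t$-th term equals $v(t)\int g(\theta t/m,u)\,\nu_t(du)$, where

$$g(s,u)=\frac{e^{-su}-e^{-s}+se^{-s}(u-1)}{(u-1)^2}.$$

Divide it by $v(m)$ and put $t=\lceil sm\rceil$. The result tends to $s^{2\eta-2}\int g(\theta s,u)\,\nu(du)$. By Step 2 it is at most $C_\theta(1+s)^2e^{-s/C_\theta}$. Now

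$$\int_0^\infty g(\theta s,u)s^{2\eta-2}\,ds=\theta^{1-2\eta}\,\Gamma(2\eta)\frac{\psi_1(u)}{(u-1)^2}.$$

Let $b_m(s)=b(sHm)/(mv(m))$. Dominated convergence and (4) give

$$\theta\int_0^\infty e^{-\theta s}b_m(s)\,ds=\frac{\mathcal L(Hm/\theta)}{mv(m)}\ \to\ \theta^{1-2\eta}\Gamma(2\eta)\kappa(1)=\theta\int_0^\infty e^{-\theta s}\kappa(1)s^{2\eta-1}ds .$$

By (6), (3) and $b(0)\le r$, we have $|b_m(s)|\le C(1+s)^2$ and

$$\limsup_m\sup_{|s-s'|\le\epsilon}|b_m(s)-b_m(s')|\le C\epsilon^{2\eta-1}.$$

So every subsequence of $b_m$ has a further subsequence that converges locally uniformly to a continuous function. By uniqueness of Laplace transforms, the limit is $\kappa(1)s^{2\eta-1}$. Now take $s=1$. □

The last lemma treats the nonlinear part of a mean. Let $\zeta=\max\{\tau/m,s_0\}$.

**Lemma 3** *We have $E(\tau-m)^2\le Cm\Omega(m)$. Under regular long memory, if $\rho\in C^2[s_0,s_1]$ and $\rho(1)=\rho'(1)=0$, then*

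$$\frac{E\rho(\zeta)}{v(m)}\to\int\frac1{(u-1)^2}\Big[\int_1^{1/u}\rho'(s)s^{2\eta-2}ds\Big]\nu(du). \tag{10}$$

*Proof.* Let $\pi_j=P(\tau>m+j)+P(\tau\le m-j)$. This lies between $P(|\tau-m|>j)$ and $P(|\tau-m|\ge j)$. We have

$$\pi_j=P(Y_{m+j}\le-Hj)+P(Y_{m-j}>Hj),$$

where the second term is absent for $j>m$. The differences $Y_{m\pm j}-Y_m$ have variance $V(j)$. For $0<\delta<1$, Chebyshev's inequality gives

$$P(|Y_m|>(1+\delta)Hj)-\frac{2V(j)}{(\delta Hj)^2}\le\pi_j\le P(|Y_m|\ge(1-\delta)Hj)+\frac{2V(j)}{(\delta Hj)^2}.$$

Multiply by $2j$ and sum over $j\le\ell$. With $\mathcal E=C\big(\ell+\delta^{-2}\sum_{j\le\ell}V(j)/j\big)$, we obtain

$$E\min\Big\{\frac{Y_m^2}{(1+\delta)^2H^2},\ell^2\Big\}-\mathcal E\le E\min\{(\tau-m)^2,\ell^2\}\le E\min\Big\{\frac{Y_m^2}{(1-\delta)^2H^2},\ell^2\Big\}+\mathcal E. \tag{11}$$

In both displays the lower bound is asserted only for $j,\ell\le m$. Taking $\ell=\lceil s_1m\rceil$ and $\delta=1/2$ in the upper bound proves the first claim.

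For (10), let $\zeta_\epsilon$ be $\zeta$ truncated to $[1-\epsilon,1+\epsilon]$, with $\epsilon$ small. Take $\ell=\lfloor\epsilon m\rfloor$ in (11) and divide by $m^2v(m)$. By regular variation, the error term has limit superior at most $C\delta^{-2}\epsilon^{2\eta}$. The two outer expectations tend to

$$\int\min\{(1\pm\delta)^{-2},\ \epsilon^2(u-1)^{-2}\}\,\nu(du).$$

Let $\epsilon\to0$ and then $\delta\to0$. It follows that the upper and lower limits in $m$ of $E\rho(\zeta_\epsilon)/v(m)$ both tend to $\frac12\rho''(1)\nu(\{1\})$ as $\epsilon\to0$. This is the contribution of $u=1$ to (10).

The remainder is

$$E\rho(\zeta)-E\rho(\zeta_\epsilon)=\int_{1+\epsilon}^{s_1}\rho'(s)P(\tau>sm)\,ds-\int_{s_0}^{1-\epsilon}\rho'(s)P(\tau\le sm)\,ds .$$

For $s>1$ and $t=\lfloor sm\rfloor>m$,

$$P(\tau>sm)=v(t)\int_{u\le m/t}(u-1)^{-2}\nu_t(du).$$

After division by $v(m)$, this is bounded on $[1+\epsilon,s_1]$. For almost every $s$ it tends to $s^{2\eta-2}\int_{u\le1/s}(u-1)^{-2}\nu(du)$. The same holds for $P(\tau\le sm)$ when $s<1$, with the integral taken over $u>1/s$. Apply dominated convergence and Fubini's theorem, and let $\epsilon\to0$, using $|\rho'(s)|\le C|s-1|$. This gives the contribution of $u\ne1$. □

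*Proof of Theorem 1.* Since $f_q^{-1}(h)=1+h+O(h^2)$ and $(\log n)/m=H+O(1/m)$,

$$H^{(q)}_{n,\infty}-H=-H(1+o(1))\,Ef_q(L/m)+O(1/m), \tag{12}$$

provided that $Ef_q(L/m)\to0$.

The function $f_q$ is increasing, is Lipschitz on $[s_0,\infty)$ with constant $s_0^{-2}$, and is bounded by $m$ in absolute value on $[1/m,s_0]$. Lemma 1 therefore gives

$$-C\frac{D_m+\log m}m\le Ef_q(L/m)-Ef_q(\zeta)\le C\frac{\log m}m. \tag{13}$$

With $\rho(s)=f_q(s)-(s-1)$,

$$Ef_q(\zeta)=b(Hm)/m+E\rho(\zeta)+O(e^{-Hm/2}).$$

By (6) and Lemma 3 this is $O(\Omega(m)/m)$. As $\Omega(m)\ge\log m$, part (i) follows from (12) and (13).

Under regular long memory, the inner integral in (10) equals $\psi_q(u)-\psi_1(u)$. Lemmas 2 and 3 and (4) then give $Ef_q(\zeta)=(\kappa(q)+o(1))v(m)$. Since $(\log m)/m=o(v(m))$, part (ii) follows from (12) and (13).

In (iii) we have $e_n=o(v(m))$ and $\kappa(1)>0>\kappa(-1)$, and $\kappa$ vanishes only at $1-2\eta$. This proves the statements about the bracket and the critical order.

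Next, $\Delta_{n,\infty}\sim H(\kappa(1)-\kappa(-1))v(m)$. Replacing $n$ by $\lfloor\sqrt n\rfloor$ asymptotically halves $m$, and so multiplies the gap by $2^{2-2\eta}+o(1)$. Hence $q_{n,\infty}\to1-2\eta$. For every small $\epsilon>0$, monotonicity in $q$ eventually places $H^*_{n,\infty}$ between the estimators of orders $1-2\eta\pm\epsilon$. Continuity of $\kappa$ gives $H^*_{n,\infty}-H=o(v(m))$.

Finally, if $\nu=\delta_1$, then $\kappa(q)=(q+2\eta-1)/2$. So $\kappa(1)=\eta$ and $\kappa(-1)=\eta-1$, which gives the ratio. □

## 3 Entropy Estimates of Spike-Train Models

### 3.1 A Gaussian Firing Rate

Section 4 of [5] simulates spike trains whose firing rate is drawn from a Gaussian process. We consider a long-memory model of this kind. Let $(G_i)$ be a centered stationary Gaussian sequence whose covariance $\gamma$ and past-future mutual information satisfy

$$\gamma(j)\sim\gamma_0j^{2\eta-2},\qquad I(G_1^t;G_{-\infty}^0)=o(t^{2\eta-1}), \tag{14}$$

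with $\gamma_0>0$ and $1/2<\eta<1$.

For example, the FARIMA$(0,d,0)$ sequence with $d=\eta-1/2$ has such a covariance, and its partial autocorrelations are $\alpha_j=d/(j-d)$ [8]. Its mutual information is therefore $-\frac12\sum_j\min\{j,t\}\log(1-\alpha_j^2)=O(\log t)$, so (14) holds.

Let $p:\mathbb R\to[p_0,p_1]\subset(0,1/2)$ be nondecreasing and nonconstant, with a bounded continuous derivative. Given $G$, the $X_i\in\{0,1\}$ are independent, and a spike occurs in bin $i$ with probability $p(G_i)$. Put

$$\lambda_j=\log\frac{P(X_j=0\mid X_i,\ i\ne j)}{P(X_j=1\mid X_i,\ i\ne j)},\qquad a=E[p'(G_0)\lambda_0].$$

**Theorem 2** *In this model $a>0$, and the following hold.*

*(i) The hypotheses of Theorem 1(iii) are satisfied, with $\nu=\delta_1$ and*

$$V(t)\sim\frac{a^2t^2\gamma(t)}{\eta(2\eta-1)}.$$

*(ii) If $n\to\infty$ and $k/(\log n)^2\to\infty$, then for every $q\in[-1,1]$,*

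$$\frac{H^{(q)}_{n,k}-H}{\gamma(m)}\to-\frac{a^2(q+2\eta-1)}{2H\eta(2\eta-1)}\quad\text{in probability.}$$

*In particular $P(\hat H_{n,k}<H<\tilde H_{n,k})\to1$. Also, in probability,*

$$\frac{H-\hat H_{n,k}}{\Delta_{n,k}}\to\eta,\qquad q_{n,k}\to1-2\eta,\qquad \frac{H^*_{n,k}-H}{\gamma(m)}\to0 .$$

Thus the bias of each of the two estimators is proportional to the covariance of $G$ at a lag of one match length. The guideline $k\approx(\log n)^2$ of [5] was obtained by balancing a bias $1/\log n$ against a variance $1/k$. Here the bias has order $(\log n)^{2\eta-2}$, and our variance bound is $k^{2\eta-2}$. They balance at the same $k$, for every $\eta$.

*Proof.* Since $\gamma(j)\to0$, the sequence $G$ is mixing, and hence so is $X$. The conditional probability of a spike in one bin, given any set of other bins, lies in $[p_0,p_1]$. This gives (FE) and $a>0$. It also shows that the increments of $S$ and $J$ are bounded above and below by positive constants, and that changing one symbol changes $J_t$ by at most $C$. By data processing,

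$$D_t=I(X_1^t;X_{-\infty}^0)\le I(G_1^t;G_{-\infty}^0)=o(t^{2\eta-1}).$$

We use two standard variance bounds. Let $\Phi$ be a function of $X_1^N$, and let $\nabla_j\Phi$ be its change when $X_j$ is switched from $0$ to $1$. Put $F(G)=E[\Phi\mid G]$, so that $\partial_jF=p'(G_j)E[\nabla_j\Phi\mid G]$. The Efron-Stein inequality and the Gaussian Poincaré inequality give

$$E(\Phi-F)^2\le\sum_{j\le N}\|\nabla_j\Phi\|_\infty^2,\qquad \operatorname{Var}F\le\sum_{i,j\le N}\gamma(i-j)E[\partial_iF\,\partial_jF]. \tag{15}$$

The second inequality holds for any smooth function of $G_1^N$ with bounded gradient.

(i) Take $\Phi=J_t$. Then $\nabla_j\Phi$ is the log-odds against a spike at $j$, given the other bins in $[1,t]$. The sequence $Q_j=p'(G_j)E[\lambda_j\mid G]$ is bounded and stationary, with mean $a$. By martingale convergence,

$$\|\partial_jF-Q_j\|_2\le\epsilon_K\qquad(K<j\le t-K),$$

where $\epsilon_K\to0$ as $K\to\infty$, uniformly in $t$. Since $G$ is mixing, $\operatorname{Cov}(Q_i,Q_j)\to0$ as $|i-j|\to\infty$.

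Apply the second inequality in (15) to $F-a\sum_{j\le t}G_j$. The pairs with $|i-j|\le K$, or with an index within $K$ of an end, contribute $O(Kt)$. For all other pairs, $E[(\partial_iF-a)(\partial_jF-a)]$ tends to zero uniformly as $K\to\infty$. Since $\sum_{i,j\le t}|\gamma(i-j)|=O(t^{2\eta})$, the variance of $F-a\sum_{j\le t}G_j$ is $o(t^{2\eta})$. The first inequality in (15) gives $E(J_t-F)^2=O(t)$.

Next, $M_t=J_t-S_t$ satisfies $|M_t|\le Ct$ and $E|M_t|\le D_t+2Ee^{-M_t}\le D_t+2$. So $EM_t^2=o(t^{2\eta})$. Altogether,

$$\Big\|Y_t-a\sum_{j\le t}G_j\Big\|_2=o(t^\eta).$$

The Gaussian sum has variance asymptotic to $t^2\gamma(t)/(\eta(2\eta-1))$, which gives the formula for $V$. It also follows that $Y_t^2/V(t)$ is uniformly integrable. As $Y_t/t\to0$ in probability, $\nu=\delta_1$.

(ii) Let $\sigma^{(i)}$ be $\sigma$ computed from position $i$, and take $\Phi=k^{-1}\sum_{i\le k}f_q(\sigma^{(i)}/m)$. The ratios $\sigma^{(i)}/m$ lie in a fixed compact subinterval of $(0,\infty)$. By Lemma 1 and stationarity,

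$$E\Big|\frac1k\sum_{i\le k}f_q(L_i^n/m)-\Phi\Big|\le C\frac{D_m+\log m}m=o(\gamma(m)).$$

Changing one symbol affects at most $Cm$ of the $\sigma^{(i)}$, each by at most $C$. Thus $|\nabla_j\Phi|\le C/k$. Moreover $\Phi$ depends on at most $k+Cm\le Ck$ consecutive symbols. By (15),

$$\operatorname{Var}\Phi\le Ck^{2\eta-2}=o(\gamma(m)^2),$$

where the last step uses $k/m^2\to\infty$.

Hence the empirical mean of $f_q(L_i^n/m)$ differs from its expectation by $o(\gamma(m))$ in probability. The limit now follows from Theorem 1 and part (i). The remaining statements follow as in the proof of Theorem 1(iii), using the limit at both $n$ and $\lfloor\sqrt n\rfloor$. □

### 3.2 Heavy-Tailed Interspike Intervals

We next show that the ratio $\eta:1-\eta$ can fail while the bracket and the critical order persist. Let $X_i=(X_i',X_i'')$ record two independent neurons. The train $X''$ is i.i.d. and nonconstant. The train $X'$ is a stationary renewal process whose intervals $T$ have mean $\mu$ and law $w$, where $w(j)>0$ for all $j\ge1$ and $w(j)\sim w_0j^{-\alpha-1}$, with $w_0>0$ and $1<\alpha<2$.

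**Theorem 3** *This process satisfies the hypotheses of Theorem 1(iii), with $\eta=(3-\alpha)/2$, so the critical order is $q=\alpha-2$. The ratio $(H-\hat H_{n,\infty})/\Delta_{n,\infty}$ has a limit strictly between $\eta$ and $1$.*

*Proof.* The pair is ergodic, and $X''$ supplies (FE). Let $T_0$ be the first positive spike time of $X'$, let $T_1,T_2,\dots$ be the following intervals, and let $N_t$ count its spikes in $[1,t]$. The past affects $X_1^t$ only through $\min\{T_0,t+1\}$, so $D_t\le\log(t+1)$.

The contribution of $X'$ to $S_t$ is $-\sum_{i=1}^{N_t}\log w(T_i)$, up to three boundary terms:

- The self-information of $\min\{T_0,t+1\}$ given the past. Its exponential has mean at most $t+1$.
- The information of the final silence, which is at most $-\log P(T>t)$.
- A correction for the term $i=N_t$. The interval covering $t$ has the size-biased law, which has all logarithmic moments.

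Each of these has $L^2$ norm $O(\log t)$. Let $h$ be the entropy of $w$. Since $N_t$ is a stopping time for $(T_i)$, Wald's second identity gives

$$\|Y_t-h(N_t-t/\mu)\|_2=O(\sqrt t). \tag{16}$$

Let $U(j)$ be the expected number of spikes in $[1,j]$, given a spike at $0$. The classical two-term renewal theorem [15] (see also [4]) states that

$$U(j)-\frac j\mu\sim\frac{j^2P(T>j)}{\mu^2(\alpha-1)(2-\alpha)}.$$

Since $\operatorname{Var}N_t=2\mu^{-1}\sum_{j<t}(U(j)-j/\mu)+O(t)$, (16) shows that $V(t)$ is asymptotic to a positive multiple of $t^{3-\alpha}$.

Fix $0<z<1$ and put $\ell=\lfloor(1-z)t/\mu\rfloor$. The large deviation theorem for these heavy-tailed sums [7] states that $P(T_1+\dots+T_\ell-\ell\mu>y)\sim\ell P(T>y)$ when $y$ is proportional to $\ell$. Also $P(T_0>y)\sim yP(T>y)/(\mu(\alpha-1))$. The delay $T_0$ and the centered sum are independent, and each is $o(t)$ in probability, so their tails add:

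$$P(N_t\le\ell)=P(T_0+\dots+T_\ell>t)\sim P(T_0>zt)+\ell P(T>zt).$$

Hence $t^{\alpha-1}P(\mu N_t/t\le1-z)$ tends to a positive continuous function of $z\in(0,1)$. Upward deviations of $N_t/t$ have exponentially small probability, by Chernoff's bound for the positive $T_i$. The error in (16) exceeds $\epsilon t$ with probability $O(1/t)=o(t^{1-\alpha})$.

It follows that the $\nu_t$, restricted to $u\ne1$, converge vaguely to a nonzero measure on $(0,1)$. Since they are tight probability measures, they converge weakly to some $\nu\ne\delta_1$ on $(0,1]$.

For such a $\nu$, the double integral in (1) is strictly increasing in $q$. Therefore $\kappa(1)/|\kappa(-1)|>\eta/(1-\eta)$, which proves the last claim. □

## 4 Concluding Remarks

For the processes of Theorem 1(iii), the two Lempel-Ziv estimators err on opposite sides of the entropy, and their gap has the order of their bias. The gap at two window lengths identifies the power mean that removes the leading term. This slow convergence comes from the fluctuations of the match lengths. Indeed, the block entropy $H(X_1^m)/m$ differs from $H$ by only $D_m/m$, which is of smaller order.

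Our results are asymptotic in $\log n$, and we have not tested the corrected estimator on recordings. We treated finite $k$ only for the Gaussian model. At the short-memory boundary $\eta=1/2$, formula (1) formally selects the geometric mean, and the ratio law selects the midpoint, as in the memoryless runs of [5]. We do not claim either statement there. When $V(t)$ grows linearly, the terms of order $1/\log n$ that we discarded are as large as the gap.

## References

[1] E. Csáki, M. Csörgő and R. Kulik. Strong approximations for long memory sequences based partial sums, counting and their Vervaat processes. arXiv:1302.3740, 2013.

[2] D.J. Daley, T. Rolski and R. Vesilo. Long-range dependent point processes and their Palm-Khinchin distributions. *Adv. Appl. Probab.*, 32:1051–1063, 2000.

[3] Ł. Dębowski. Repetition and recurrence times: Dual statements and short memory conditions. arXiv:2306.14703, 2023.

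[4] R. Doney. The remainder in the renewal theorem. *Electron. Commun. Probab.*, 25(5):1–8, 2020.

[5] Y. Gao, I. Kontoyiannis and E. Bienenstock. Lempel-Ziv and CTW entropy estimators for spike trains. *NIPS Workshop on Estimation of Entropy*, 2003.

[6] Y. Gao, I. Kontoyiannis and E. Bienenstock. Estimating the entropy of binary time series: Methodology, some theory and a simulation study. *Entropy*, 10:71–99, 2008.

[7] C.C. Heyde. On large deviation probabilities in the case of attraction to a non-normal stable law. *Sankhyā A*, 30:253–258, 1968.

[8] J.R.M. Hosking. Fractional differencing. *Biometrika*, 68:165–176, 1981.

[9] P. Jacquet and W. Szpankowski. Autocorrelation on words and its applications: Analysis of suffix trees by string-ruler approach. *J. Combin. Theory A*, 66:237–269, 1994.

[10] I. Kontoyiannis. Asymptotic recurrence and waiting times for stationary processes. *J. Theoret. Probab.*, 11:795–811, 1998.

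[11] I. Kontoyiannis, P.H. Algoet, Yu.M. Suhov and A.J. Wyner. Nonparametric entropy estimation for stationary processes and random fields, with applications to English text. *IEEE Trans. Inform. Theory*, 44:1319–1327, 1998.

[12] S.B. Lowen and M.C. Teich. *Fractal-Based Point Processes*. Wiley, 2005.

[13] B. Oğuz. *Long range dependent models in information theory*. Ph.D. thesis, Technical Report UCB/EECS-2012-204, University of California, Berkeley, 2012.

[14] D.S. Ornstein and B. Weiss. Entropy and data compression schemes. *IEEE Trans. Inform. Theory*, 39:78–83, 1993.

[15] J.L. Teugels. Renewal theorems when the first or the second moment is infinite. *Ann. Math. Statist.*, 39:1210–1219, 1968.

[16] A.D. Wyner and A.J. Wyner. Improved redundancy of a version of the Lempel-Ziv algorithm. *IEEE Trans. Inform. Theory*, 41:723–731, 1995.

[17] A.D. Wyner and J. Ziv. Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression. *IEEE Trans. Inform. Theory*, 35:1250–1258, 1989.

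[18] A. Zygmund. Smooth functions. *Duke Math. J.*, 12:47–76, 1945.
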